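\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\Z{{\mathbb Z}}
\newcommand\N{{\mathbb N}}
\newcommand\I{{\mathcal I}}
\newcommand\BO{{\rm BO}}
\newcommand\BDO{{\rm BDO}}
\newcommand\dist{{\rm dist}}
\newcommand\re{\operatorname{Re}}
\newcommand\im{\operatorname{Im}}
\newcommand\rh{\varrho}
\newcommand\ve{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{\bf Optimal band-widths for approximating\\
the inverse of a band-dominated matrix,\\
with an application to statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\footnotesize {\sc Abstract.}
Let $A$ be an invertible operator on $\ell^2$ that is a norm limit of banded
matrices. Bickel and Lindner bounded the distance of $A^{-1}$ from the matrices
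of a given band-width in terms of the corresponding distances for $A$. We
determine the worst case of this problem. For every prescribed decay of the
distances for $A$, every bound on $\|A^{-1}\|$ and every accuracy, we give a
formula for a band-width that suffices for $A^{-1}$, and a second formula for
positive definite $A$. These upper bounds hold for banding with respect to an
arbitrary metric. Laurent matrices on $\Z$ show that both are optimal, up to
absolute constant factors in the band-width and in the accuracy. For finite sums
of banded matrices with prescribed widths and norms we find the exact worst-case
exponential rate. The approximations are explicit. We apply them to inverses of
approximately sparse covariance matrices.
\end{quote}

\section{Introduction}
Let $\I$ be a finite or countable set with a distance $\rh$, the model case being
$\I=\Z$ with $\rh(i,j)=|i-j|$. We write bounded operators on $\ell^2=\ell^2(\I)$
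as matrices. For $k\in\N_0$, let $\BO_k$ consist of those whose $(i,j)$ entry
vanishes whenever $\rh(i,j)>k$. The norm closure $\BDO$ of $\bigcup_k\BO_k$ is the
C$^*$-algebra of {\sl band-dominated matrices}, and it contains the inverses of its
invertible elements. We ask how wide a band is needed to approximate $A^{-1}$, given
how wide a band is needed to approximate $A$. So, for $A\in\BDO$ and $s>0$, put
\[
\delta_k(A):=\dist(A,\BO_k),\qquad
w_A(s):=\min\{k\in\N_0:\ \delta_k(A)\le s\}.
\]

Bickel and Lindner \cite[Theorem 2.3]{BL} gave an explicit bound by replacing $A$
with a banded matrix and summing a Neumann series. Write $m=1/\|A^{-1}\|$ and
$\kappa=\|A\|/m$, and think of $\kappa\ge2$. To reach the error $\ve/m$, their bound
calls for a band-width at least of order $\kappa^2w_A(\ve m)\log(\kappa/\ve)$.
Chebyshev polynomials, as used for banded matrices by Demko, Moss and Smith
\cite{DMS} and by Shin, Tan and Anitescu \cite{STA}, reach an error of the same
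order with a band-width of order
\begin{equation}\label{eq:cheb}
\kappa^{1/p}\,w_A(\ve m)\,\log(e/\ve).
\end{equation}
Here $p=1$ in general and $p=2$ for positive definite $A$. Both methods pay for the
full width $w_A(\ve m)$ in every multiplication, although the outer diagonals may
carry very little of $A$.

We find the quantity that should replace \eqref{eq:cheb}. Call a non-increasing
function $w:(0,\infty)\to\N_0$ that vanishes for large arguments a {\sl profile}.
For $m>0$, $0<\ve\le\frac12$ and $p\in\{1,2\}$ define
\begin{equation}\label{eq:Np}
N_p(w,m,\ve):=\log\frac e\ve\cdot
\max\left\{\Big(\frac1m\int_m^\infty w(s)^p\,ds\Big)^{1/p},\
\sup_{\ve\le t\le1}\frac{w(tm)}{\log(e/t)}\right\}.
\end{equation}
Our main result, Theorems \ref{th:main} and \ref{th:lower}, has two halves. If
$w_A\le w$ and $\|A^{-1}\|\le1/m$, and if $A$ is positive definite in case $p=2$, then
\[
w_{A^{-1}}(3\ve/m)\ \le\ 75\,N_p(w,m,\ve)
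\]
on every $(\I,\rh)$. Conversely, for all $w$, $m$ and $p$ there is one such matrix
on $\Z$ with
\[
w_{A^{-1}}\big(\ve/(120m)\big)\ \ge\ \tfrac1{32}\,N_p(w,m,\ve)
\qquad\text{for all }\ve\in(0,\tfrac12].
\]
No regularity of $w$ and no growth condition on $\rh$ are needed. The number
$N_p(w_A,m,\ve)$ never exceeds \eqref{eq:cheb}, and it can be far smaller. For
instance, if $\|A\|\le1$ and $\delta_k(A)\le(k+1)^{-3}$, then \eqref{eq:cheb} gives
the product of $\kappa^{1/p}\log(e/\ve)$ and $(\kappa/\ve)^{1/3}$ for $\|A\|=1$,
whereas \eqref{eq:Np} gives their sum.

The upper bound rests on an estimate with an exact exponent. Let $A$ be a diagonal
matrix plus finitely many matrices with band-widths $k_j$ and norms at most $a_j$,
and let $\|A^{-1}\|\le1/m$. Then $\delta_N(A^{-1})\le(2e/m)\,e^{-N\theta}$, where
$\theta>0$ solves $\sum_ja_j(e^{k_j\theta}-1)=m$. For positive definite $A$ one may
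solve $\sum_ja_j(\cosh k_j\theta-1)=m$ instead. For all such data there is a matrix
on $\Z$ for which no larger exponent works.

That particular rates of decay pass from $A$ to $A^{-1}$ is well known. For decay of
the entries see Jaffard \cite{Jaf}, and \cite{FS} for norm control. Closer to our
question, Almira and Luther \cite{AL} and Gr\"ochenig and Klotz \cite{GK10} showed
that approximation algebras, such as the one defined by $\delta_k(A)=O(k^{-\alpha})$,
are inverse closed. Gr\"ochenig and Klotz also obtained norm control for approximation
algebras with subadditive weights \cite{GK13} and, given an automorphism group or a
derivation, for Besov and Dales--Davie algebras \cite{GK14}. These results treat one
class of rates at a time, with constants that depend on the class. To our knowledge,
the two-sided estimate for all profiles is new even on $\Z$.

Several ingredients have antecedents. The expressions $e^{k\theta}-1$ and
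$\cosh k\theta-1$ are familiar from the Combes--Thomas method \cite{CT}; see also
\cite[Theorem 10.5]{AW}. That method bounds entries and off-diagonal corners of the
inverse. On a general index set, decay of the corners does not imply approximability
by banded matrices \cite{Oz}, so we argue differently. We embed $A$ in an analytic
function in which each summand appears with its own delay, and we recombine the Taylor
coefficients of the inverse function. A device of this kind is used by Low \cite{Low},
building on \cite{BJY}, to optimize weighted numbers of oracle calls in quantum
algorithms. Our functions are designed for band-width and for the exact exponent.
Finally, truncation followed by an exponential moment bound is the scheme of the
Fuk--Nagaev inequalities \cite{FN}.

\medskip
{\bf Outline of the Paper.} Section \ref{sec:upper} constructs the approximations,
first for banded positive definite matrices, then for banded invertible ones, and
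then in $\BDO$. Section \ref{sec:lower} contains the lower bounds and two examples.
Section \ref{sec:gen} extends the positive definite case to functions such as
$A^{-1/2}$, and Section \ref{sec:stat} deals with covariance matrices.

\medskip
{\bf Notations.} We only require that $\rh:\I\times\I\to[0,\infty]$ be symmetric,
vanish on the diagonal and satisfy the triangle inequality. Distinct points may have
distance $0$ or $\infty$. The sets $\BO_k$ are weakly closed subspaces, invariant
under $X\mapsto X^*$, with $\BO_k\BO_l\subset\BO_{k+l}$. The algebra $\BO_0$ consists
of block diagonal matrices and is inverse closed. By weak compactness the distance
$\delta_k(A)$ is attained, and if $A=A^*$ it is attained at a self-adjoint matrix.
We put $\re X=(X+X^*)/2$ and $\im X=(X-X^*)/(2i)$, identify a scalar $a$ with $aI$,
and abbreviate
\[
\psi_1(x):=e^x-1,\qquad\psi_2(x):=\cosh x-1 .
\]
For a given $m>0$, the two cases of our results are
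\[
({\rm H}_1)\quad A\text{ is invertible and }\|A^{-1}\|\le1/m,\qquad\qquad
({\rm H}_2)\quad A=A^*\ge m .
\]

\section{Approximating the inverse}\label{sec:upper}
The following observation will produce all our banded matrices.

\begin{lemma}\label{lem:graded}
Let $G(z)=\sum_{n\ge0}G_nz^n$ be analytic for $|z|<1$, with $G_n\in\BO_n$. Suppose
that $\re G(z)\ge c(z)$ for some numbers $c(z)>0$. Then
$F(z):=G(z)^{-1}=\sum_{n\ge0}F_nz^n$ is analytic for $|z|<1$, and
\begin{equation}\label{eq:rec}
F_0=G_0^{-1}\in\BO_0,\qquad F_n=-F_0\sum_{l=1}^nG_lF_{n-l}\in\BO_n .
\end{equation}
For every $u\in\ell^2$ there is a finite positive measure $\mu$ on $(-\pi,\pi]$ with
\begin{equation}\label{eq:herglotz}
\langle F(z)u,u\rangle=i\langle(\im F_0)u,u\rangle+\int\frac{e^{it}+z}{e^{it}-z}\,d\mu(t).
\end{equation}
In particular, $\langle(\re F_0)u,u\rangle=\int d\mu$ and
$\langle F_nu,u\rangle=2\int e^{-int}d\mu(t)$ for $n\ge1$.
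\end{lemma}
\begin{proof}
An operator whose real part is bounded below by a positive number is invertible.
Comparing coefficients in $GF=I$ gives \eqref{eq:rec}. Since
$\re F=F^*(\re G)F\ge0$, formula \eqref{eq:herglotz} is the Herglotz representation
of the scalar function $\langle F(z)u,u\rangle$.
\end{proof}

We first consider banded matrices that come with a splitting
\begin{equation}\label{eq:split}
A=D_0+\sum_{j=1}^JD_j,\qquad D_0\in\BO_0,\quad D_j\in\BO_{k_j},\quad
\|D_j\|\le a_j\quad(1\le j\le J),
\end{equation}
where $J\ge1$, $k_j\ge1$ and $a_j>0$. No bound on $\|D_0\|$ is imposed. If $A=A^*$,
we pass to real parts and take all the $D_j$ self-adjoint, so that $a_j\pm D_j\ge0$
for $j\ge1$.

\begin{proposition}\label{prop:pos}
Let $A$ satisfy \eqref{eq:split} and $({\rm H}_2)$, and let $\theta>0$ satisfy
$\sum_ja_j\psi_2(k_j\theta)\le m$. Then, for every $N\in\N_0$, the matrix
$B\in\BO_N$ given in \eqref{eq:Bpos} below is self-adjoint and
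\[
(1-\eta)A^{-1}\le B\le(1+\eta)A^{-1},\qquad\eta:=\frac1{\cosh((N+1)\theta)} .
\]
\end{proposition}
\begin{proof}
Put $r=e^{-\theta}$, $\tau=\tanh(\theta/2)$, $h(z)=(1+z)/(1-z)$ and
$C=D_0-\sum_ja_j\cosh k_j\theta$. Define
\[
G(z):=\tau h(z)\,C+\sum_{j=1}^J\sinh(k_j\theta)
\left[h(z^{k_j})\,\frac{a_j+D_j}2+h(-z^{k_j})\,\frac{a_j-D_j}2\right].
\]
For $j\ge1$, the factor multiplying $D_j$ is a multiple of
$h(z^{k_j})-h(-z^{k_j})=O(z^{k_j})$. Hence $G_n\in\BO_n$. From $\tau h(r)=1$ and
$\sinh(k\theta)\,h(\pm r^k)=\cosh k\theta\pm1$ we get $G(r)=A$.

Next we check positivity. The identity
$h(z^k)=\frac1k\sum_{\omega^k=1}h(\omega z)$ shows that
$\re h(z^k)\ge\frac1k\re h(z)>0$. Also $\sinh k\theta>k\theta>2k\tau$. So the numbers
\[
\gamma_j^+:=\tfrac12\sinh(k_j\theta)\re h(z^{k_j})-\tau\re h(z),\qquad
\gamma_j^-:=\tfrac12\sinh(k_j\theta)\re h(-z^{k_j})
\]
are positive, and
\[
\re G(z)=\tau\re h(z)\Big(A-\sum_ja_j\psi_2(k_j\theta)\Big)
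+\sum_j\big[\gamma_j^+(a_j+D_j)+\gamma_j^-(a_j-D_j)\big].
\]
The right-hand side is at least $2a_1\min(\gamma_1^+,\gamma_1^-)>0$, and Lemma
\ref{lem:graded} applies. As the $G_n$ are self-adjoint, so are the $F_n$. With
$K=N+1$, put
\begin{equation}\label{eq:Bpos}
B:=\sum_{n=0}^N\frac{\sinh((K-n)\theta)}{\cosh K\theta}\,F_n\ \in\ \BO_N .
\end{equation}
Let $P(t)=\sinh\theta/(\cosh\theta-\cos t)$ be the Poisson kernel at $r$. Then
$\langle A^{-1}u,u\rangle=\int P\,d\mu$ by \eqref{eq:herglotz}. Moreover
\[
\sinh K\theta+2\sum_{n=1}^N\sinh((K-n)\theta)\cos nt=P(t)\,(\cosh K\theta-\cos Kt),
\]
as one sees on multiplying by $\cosh\theta-\cos t$ and comparing Fourier
coefficients. Therefore
\[
\big|\langle(A^{-1}-B)u,u\rangle\big|
=\left|\int P(t)\,\frac{\cos Kt}{\cosh K\theta}\,d\mu(t)\right|
\le\eta\,\langle A^{-1}u,u\rangle. \qedhere
\]
\end{proof}

If $A\in\BO_1$ has spectrum in $[m,M]$ and we take $J=1$, $D_0=(M+m)/2$ and
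$a_1=(M-m)/2$, then $\cosh\theta=(M+m)/(M-m)$ is allowed, and $\eta$ is the classical
Chebyshev error. The point of the proposition is that it handles any number of
widths at once.

For general $A$, the usual passage to $A^*A$ would lose too much. We replace the
functions $h(\pm z^k)$ by the following ones.

\begin{lemma}\label{lem:f}
Let $0<r<1$ and $y_0=(1-r)/2$. Define rational functions with real coefficients by
\[
f_0^\pm(y):=\pm1,\qquad f_{n+1}^\pm(y):=\frac{y+rf_n^\pm(y)}{1-yf_n^\pm(y)} .
\]
Then, for $n\ge1$:

{\rm a)} $f_n^\pm$ is analytic and has positive imaginary part for $\im y>0$;

{\rm b)} $f_n^+-f_n^-$ has a zero of order at least $n$ at $y=i\sqrt r$;

{\rm c)} for complex $|y|\le y_0$, $f_n^\pm$ is analytic and
$|f_n^\pm(y)\mp r^n|\le(1-r^n)\,|y|/y_0$.
\end{lemma}
\begin{proof}
All three parts go by induction. If $\im y>0$ and $\im f\ge0$, then $yf\ne1$ and
\[
\im\frac{y+rf}{1-yf}=\frac{(1+r|f|^2)\im y+(r+|y|^2)\im f}{|1-yf|^2}>0 .
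\]
This gives a). Part b) follows from
\[
f_{n+1}^+-f_{n+1}^-=\frac{(r+y^2)(f_n^+-f_n^-)}{(1-yf_n^+)(1-yf_n^-)} .
\]
The bound in c) holds for $n=0$, and it implies $|f_n^\pm|\le1$. If $|f|\le1$ and
$|y|\le y_0$, then $|1-yf|\ge(1+r)/2$, so that
\[
\left|\frac{y+rf}{1-yf}-rf\right|=\frac{|y|\,|1+rf^2|}{|1-yf|}\le2|y|=(1-r)\frac{|y|}{y_0}.
\]
Since $(1-r)+r(1-r^n)=1-r^{n+1}$, the induction step follows.
\end{proof}

\begin{proposition}\label{prop:gen}
Let $A$ satisfy \eqref{eq:split} and $({\rm H}_1)$, and let $\theta>0$ satisfy
$\sum_ja_j\psi_1(k_j\theta)\le m$. Then, for every $N\in\N_0$, there is a
$B\in\BO_N$ with
\[
\max\{\|I-AB\|,\|I-BA\|\}\le2e\cdot e^{-N\theta},\qquad\text{and hence}\qquad
\|A^{-1}-B\|\le\frac{2e}m\,e^{-N\theta}.
\]
\end{proposition}
\begin{proof}
Put $l=\lceil1/\theta\rceil$. If $N+1<l$, then $N\theta<1$ and $B=0$ will do. So let
$n:=N+1-l\ge0$. It is enough to find $B\in\BO_N$ with
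\begin{equation}\label{eq:ABA}
\|A-ABA\|\le2e\,m\,e^{-N\theta},
\end{equation}
since we can then multiply by $A^{-1}$ on either side.

We may assume that $A$ is self-adjoint. Indeed, give $\I\times\{1,2\}$ the distance
of the first coordinates and replace $A$ and each $D_j$ according to
$X\mapsto\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$. This preserves
the hypotheses. If a block matrix $(B_{\alpha\beta})$ satisfies \eqref{eq:ABA} for
the new $A$, then the upper right corner shows that $B_{21}$ does so for the old one.

a) {\sl The analytic function.} Apply Lemma \ref{lem:f} with $r=e^{-\theta}$ and put
\[
H(y):=D_0+\sum_{j=1}^Jr^{-k_j}
\left[f_{k_j}^+(y)\,\frac{a_j+D_j}2+f_{k_j}^-(y)\,\frac{a_j-D_j}2\right].
\]
By the spectral theorem,
$\|\alpha(a_j+D_j)+\beta(a_j-D_j)\|\le2a_j\max(|\alpha|,|\beta|)$ for complex
$\alpha,\beta$. So part c) of the lemma gives
\[
\|H(y)-A\|\le\frac{|y|}{y_0}\sum_ja_j(r^{-k_j}-1)\le\frac{m|y|}{y_0},\qquad|y|\le y_0 .
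\]
Thus $H(0)=A$, $\|H'(0)\|\le m/y_0$, and $H(y)$ is invertible for $|y|<y_0$. For
real $y$ it is self-adjoint.

The map $y(z)=i\sqrt r\,(1-z)/(1+z)$ sends the unit disc onto the upper half-plane,
with
\[
y(0)=i\sqrt r,\qquad y(e^{it})=\sqrt r\tan(t/2),\qquad y'(1)=-i\sqrt r/2 .
\]
Let $G(z):=-iH(y(z))$. Part a) of the lemma shows that $\re G(z)=\im H(y(z))$ is
bounded below by a positive number, and part b) shows that the Taylor coefficient
of $z^\nu$ lies in $\BO_\nu$. Hence Lemma \ref{lem:graded} applies to
$F(z)=iH(y(z))^{-1}$.

b) {\sl The measure.} Fix $u\in\ell^2$. Note that $y_0/\sqrt r=\sinh(\theta/2)$.
So $F$ continues analytically across the arc $\{e^{it}:t\in\Gamma\}$, where
\[
\Gamma:=\{t\in(-\pi,\pi):\ |\tan(t/2)|<\sinh(\theta/2)\},
\]
and $\re F=0$ on this arc. Since $\mu$ is the weak limit of the measures
$\re\langle F(se^{it})u,u\rangle\,dt/2\pi$ as $s\uparrow1$, we get $\mu(\Gamma)=0$.
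We may therefore evaluate \eqref{eq:herglotz} and its derivative at $z=1$. There
$F(1)=iA^{-1}$ and $F'(1)=-\frac12\sqrt r\,A^{-1}H'(0)A^{-1}$, which yields
\begin{align}
\langle A^{-1}u,u\rangle&=\langle(\im F_0)u,u\rangle-\int\cot(t/2)\,d\mu(t),\label{eq:value}\\
\int\frac{d\mu(t)}{\sin^2(t/2)}&=\sqrt r\,\langle H'(0)A^{-1}u,A^{-1}u\rangle
\le\frac{m\,\|A^{-1}u\|^2}{\sinh(\theta/2)} .\label{eq:deriv}
\end{align}

c) {\sl The approximation.} With the Chebyshev polynomial $T_{2n}$, let
\[
R(t):=\frac{\sin lt}{2l}\cdot\frac{T_{2n}\big(\cosh(\theta/2)\cos(t/2)\big)}{\cosh n\theta}.
\]
This is an odd trigonometric polynomial of degree $l+n=N+1$ with $R'(0)=\frac12$.
Outside $\Gamma$ we have $\cosh(\theta/2)\,|\cos(t/2)|\le1$, so there
$|R|\le1/(2l\cosh n\theta)$. The function $\sin t-2R(t)$ vanishes at least to second
order at $0$. Consequently
\[
\cot(t/2)-\frac{R(t)}{\sin^2(t/2)}=\frac{\sin t-2R(t)}{1-\cos t}
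=\sum_{\nu=1}^Nc_\nu\sin\nu t
\]
for certain real $c_\nu$. Put
\[
B:=\im F_0+\frac12\sum_{\nu=1}^Nc_\nu\im F_\nu\ \in\ \BO_N .
\]
Since $\langle(\im F_\nu)u,u\rangle=-2\int\sin\nu t\,d\mu$ for $\nu\ge1$, formulas
\eqref{eq:value} and \eqref{eq:deriv} give
\[
\big|\langle(A^{-1}-B)u,u\rangle\big|=\left|\int\frac{R(t)\,d\mu(t)}{\sin^2(t/2)}\right|
\le\frac{m\,\|A^{-1}u\|^2}{2l\sinh(\theta/2)\cosh n\theta}.
\]
Here $2l\sinh(\theta/2)\ge l\theta\ge1$ and $n\theta>N\theta-1$. Substituting $u=Av$,
we obtain \eqref{eq:ABA} for the self-adjoint operator $A-ABA$.
\end{proof}

We can now treat band-dominated matrices. The next theorem has the two-term form of
\cite[Theorem 2.3]{BL}, but its exponent takes all the distances
$\delta_0,\dots,\delta_k$ into account.

\begin{theorem}\label{th:BDO}
Let $p\in\{1,2\}$, let $A\in\BDO$ satisfy $({\rm H}_p)$, and write
$\delta_l=\delta_l(A)$. Suppose that $k\in\N_0$ and $\theta>0$ satisfy $\delta_k<m$ and
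\begin{equation}\label{eq:cond}
6\sum_{l=0}^{k-1}\delta_l\,\big[\psi_p((l+1)\theta)-\psi_p(l\theta)\big]\le m-\delta_k .
\end{equation}
Then, for every $N\in\N_0$, there is a $B\in\BO_N$, positive definite if $p=2$, with
\[
\|A^{-1}-B\|\le\frac{\delta_k}{m(m-\delta_k)}+\frac{2e}{m-\delta_k}\,e^{-N\theta}.
\]
\end{theorem}
\begin{proof}
Choose $A_l\in\BO_l$ with $\|A-A_l\|=\delta_l$, self-adjoint if $p=2$. Then $A_k$
satisfies $({\rm H}_p)$ with $m-\delta_k$ in place of $m$, and
\[
\|A^{-1}-A_k^{-1}\|=\|A^{-1}(A_k-A)A_k^{-1}\|\le\frac{\delta_k}{m(m-\delta_k)} .
\]
If $k=0$, take $B=A_0^{-1}$. If $k\ge1$ and $\delta_{k-1}=0$, then lowering $k$ by
one changes neither the hypothesis nor the conclusion. So assume $k\ge1$ and
$\delta_{k-1}>0$.

We split $A_k$ at the widths where the error doubles. Put $k_1=k$. Given $k_j\ge1$,
let $b_j=\delta_{k_j-1}$, and let $k_{j+1}$ be the least $l$ with $\delta_l\le2b_j$.
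Then $k_{j+1}<k_j$, so the process ends with some $k_{J+1}=0$. By minimality,
$b_{j+1}>2b_j$ for $j<J$. The matrices $D_0=A_0$ and $D_j=A_{k_j}-A_{k_{j+1}}$ form
a splitting \eqref{eq:split} of $A_k$ with $a_j=3b_j$.

If $k_j>l$, then $b_j\le\delta_l$. As the $b_j$ grow geometrically, it follows that
$\sum_{j:\,k_j>l}b_j\le2\delta_l$. Hence, by \eqref{eq:cond},
\[
\sum_ja_j\psi_p(k_j\theta)
=3\sum_{l=0}^{k-1}\big[\psi_p((l+1)\theta)-\psi_p(l\theta)\big]\sum_{j:\,k_j>l}b_j
\le m-\delta_k .
\]
Now apply Proposition \ref{prop:gen} (if $p=1$) or Proposition \ref{prop:pos}
(if $p=2$) to $A_k$.
\end{proof}

It remains to choose $k$ and $\theta$.

\begin{theorem}\label{th:main}
Let $p\in\{1,2\}$, let $A\in\BDO$ satisfy $({\rm H}_p)$, and let $w$ be a profile
with $w_A\le w$. Then
\[
w_{A^{-1}}(3\ve/m)\le75\,N_p(w,m,\ve),\qquad0<\ve\le\tfrac12 .
\]
For $p=2$ the banded approximation can be chosen positive definite.
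\end{theorem}
\begin{proof}
Since $N_p$ is monotone in $w$, we may take $w=w_A$. Write $L=\log(e/\ve)$ and
$N_p=\lambda L$, so that $\lambda$ is the maximum in \eqref{eq:Np}. Let $k=w(\ve m)$.
Then $\delta_k\le\ve m\le m/2$. If $k=0$, then $A_0^{-1}\in\BO_0$ is within $2\ve/m$
of $A^{-1}$, and we are done. Otherwise $N_p\ge k\ge1$. Put $c=1/40$ and
$\theta=c/\lambda$.

Because $w(s)>l$ exactly when $s<\delta_l$, the sum in \eqref{eq:cond} equals
\[
m\int_0^\infty\psi_p\big(\theta\min\{w(tm),k\}\big)\,dt .
\]
For $0<t\le1$ we have $\min\{w(tm),k\}\le\lambda\log(e/t)$. This is the definition of
$\lambda$ if $t\ge\ve$, and it follows from $k\le\lambda L$ if $t<\ve$. As
$\psi_p\le\psi_1$, the integral over $(0,1]$ is at most
\[
\int_0^1\big((e/t)^c-1\big)\,dt=\frac{e^c}{1-c}-1 .
\]
For $t\ge1$ we have $w(tm)\le w(m)\le\lambda$. Also $\psi_p(cx)\le x^p\psi_p(c)$ for
$0\le x\le1$, by the power series. So the integral over $[1,\infty)$ is at most
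\[
\frac{\psi_p(c)}{\lambda^p}\cdot\frac1m\int_m^\infty w(s)^p\,ds\le e^c-1 .
\]
The two bounds add up to less than $0.077<1/12$. Thus \eqref{eq:cond} holds, and
Theorem \ref{th:BDO} provides $B\in\BO_N$ with
\[
\|A^{-1}-B\|\le\frac{2\ve}m+\frac{4e}m\,e^{-N\theta}.
\]
Take $N=\lceil74N_p\rceil\le75N_p$. Since $L\ge\log2e$, we get
$N\theta\ge1.85L\ge\log(4e/\ve)$, and the last term is at most $\ve/m$.
\end{proof}

\section{The bounds are sharp}\label{sec:lower}
In this section $\I=\Z$ and $\rh(i,j)=|i-j|$. Let $V$ be the bilateral shift, and put
\[
\Delta_1(k):=I-V^k,\qquad\Delta_2(k):=I-\tfrac12(V^k+V^{-k}).
\]
Given $m>0$ and a summable sequence $\nu_k\ge0$, consider the Laurent matrix
\begin{equation}\label{eq:laurent}
A=m+\sum_{k\ge1}\nu_k\,\Delta_p(k)\ \in\ \BDO .
\end{equation}
Its symbol $\alpha(z)$, obtained by substituting $z$ for $V$, has real part at least
$m$ on the unit circle, and $\alpha(1)=m$. So $A$ satisfies $({\rm H}_p)$, and
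$\|A^{-1}\|=1/m$.

We begin with the exponents in Propositions \ref{prop:pos} and \ref{prop:gen}.

\begin{proposition}\label{prop:exp}
Let $p\in\{1,2\}$, and let $m,a_j,k_j$ and $\theta>0$ satisfy
$\sum_{j=1}^Ja_j\psi_p(k_j\theta)=m$. Then $A=m+\sum_ja_j\Delta_p(k_j)$ satisfies
\eqref{eq:split} and $({\rm H}_p)$, and there is no $\theta'>\theta$ with
$\delta_N(A^{-1})=O(e^{-N\theta'})$.
\end{proposition}
\begin{proof}
For the splitting take $D_0=m+\sum_ja_j$ and $D_j=a_j(\Delta_p(k_j)-I)$. The symbol
$\alpha$ is a Laurent polynomial with $\alpha(e^\theta)=0$. For $n\ne0$, the $n$th
Fourier coefficient of $1/\alpha$ is an entry on the $n$th diagonal of $A^{-1}$, so
its modulus is at most $\delta_{|n|-1}(A^{-1})$. If $\theta'$ existed, $1/\alpha$
would continue analytically to $e^{-\theta'}<|z|<e^{\theta'}$. This annulus contains
a zero of $\alpha$, a contradiction.
\end{proof}

For a general profile we read $mA^{-1}$ as the distribution of a stopped random walk.
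The two terms in \eqref{eq:Np} then describe the two ways in which the walk can
travel far: by many short steps, or by a few long ones.

\begin{theorem}\label{th:lower}
Let $w$ be a profile, $m>0$ and $p\in\{1,2\}$. Define $A$ by \eqref{eq:laurent}, where
$\nu_k$ is the Lebesgue measure of $\{s:w(s)=k\}$. Then $A$ satisfies $({\rm H}_p)$
and $w_A\le w$, and
\[
w_{A^{-1}}\Big(\frac\ve{120m}\Big)\ge\frac1{32}\,N_p(w,m,\ve)
\qquad\text{for all }0<\ve\le\tfrac12 .
\]
\end{theorem}
\begin{proof}
Deleting the terms $V^{\pm k}$ with $k>w(s)$ changes $A$ by at most
$\sum_{k>w(s)}\nu_k\le s$ in norm. Hence $w_A\le w$.

Take a Poisson point process of unit intensity on $(0,\infty)^2$. For each of its
points $(\tau,s)$, let a walk started at $0$ jump by $w(s)$ at time $\tau$. If $p=2$,
give the jumps independent fair signs. Stop the walk at an independent exponential
time $\xi$ of rate $m$, and call its final position $X$. Then $Ez^X=m/\alpha(z)$ on
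the unit circle, that is,
\[
A^{-1}=\frac1m\sum_{n\in\Z}P(X=n)\,V^n .
\]
Put $N=w_{A^{-1}}(\ve/(120m))$ and $L=\log(e/\ve)$.

a) {\sl From tails to band-widths.} Let $v(n)=1$ for $|n|\le N$, $v(n)=2-|n|/N$ for
$N<|n|<2N$, and $v(n)=0$ otherwise. These are the Fourier coefficients of the de la
Vall\'ee Poussin kernel, whose $L^1$ norm is at most $3$. The map
$\mathcal V:(c_{ij})\mapsto(v(i-j)c_{ij})$ integrates conjugations by diagonal
unitaries against this kernel. So it has norm at most $3$, and it fixes $\BO_N$.
Therefore $\|A^{-1}-\mathcal VA^{-1}\|\le4\delta_N(A^{-1})\le\ve/(30m)$.

On the other hand, $A^{-1}-\mathcal VA^{-1}$ is a Laurent matrix with non-negative
entries. Its norm is $\frac1m\sum_n(1-v(n))P(X=n)\ge\frac1mP(|X|>2N)$. Consequently,
\begin{equation}\label{eq:tail}
P(|X|\ge x)>\ve/30\qquad\text{implies}\qquad N\ge x/2 .
\end{equation}

b) {\sl Repeating an event.} For $x>0$, let $Q(x)$ be the probability that the walk
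enters $[x,\infty)$ before it is stopped. The strong Markov property and the lack of
memory of $\xi$ give $Q(x+x')\ge Q(x)Q(x')$. Moreover $P(|X|\ge x)\ge Q(x)$. For
$p=1$ this holds by monotonicity. For $p=2$, symmetry gives
$P(|X|\ge x)=2P(X\ge x)\ge Q(x)$.

Suppose that $Q(x)\ge e^{-\beta}$ with $\beta>0$. Using
$\max\{1,\lfloor L/\beta\rfloor\}\ge L/(2\beta)$ repetitions, we find
\begin{equation}\label{eq:repeat}
P\Big(|X|\ge\frac{xL}{2\beta}\Big)\ge\min\{e^{-\beta},\,\ve/e\}.
\end{equation}

c) {\sl Long steps.} Let $\ve\le t\le1$ and $x=w(tm)>0$. Jumps of modulus at least
$x$ occur at rate at least $tm$, so one occurs before $\xi$ with probability at least
$t/(1+t)\ge t/2$. Given this, with probability at least $1/4$ the first such jump is
positive and starts from a non-negative position. Hence $Q(x)\ge t/8$. Apply
\eqref{eq:repeat} with $\beta=\log(8/t)\le3\log(e/t)$. Its right-hand side is at
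least $\ve/8$, so \eqref{eq:tail} yields
\begin{equation}\label{eq:long}
N\ge\frac L{12}\cdot\frac{w(tm)}{\log(e/t)} .
\end{equation}
This is trivially true if $w(tm)=0$.

d) {\sl Short steps.} Put $\omega=(\frac1m\int_m^\infty w^p)^{1/p}$. It remains to
show that $N\ge\omega L/32$. If $\omega\le w(m)$, this follows from \eqref{eq:long}
with $t=1$. So let $\omega>w(m)$, which implies $\int_m^\infty w^{2p}\le m\omega^{2p}$.

Let $Y$ be the part of $X$ that comes from points with $s>m$. Since $E\xi=1/m$ and
$E\xi^2=2/m^2$, the moment formulas for compound Poisson variables give
\[
EY=\omega,\quad EY^2\le3\omega^2\quad(p=1),\qquad\qquad
EY^2=\omega^2,\quad EY^4\le7\omega^4\quad(p=2).
\]
If $p=1$, the Paley--Zygmund inequality gives
$P(X\ge\omega/2)\ge P(Y\ge\omega/2)\ge1/12$. If $p=2$, it gives
$P(|Y|\ge\omega/2)\ge9/112$. In that case $Y$ and $X-Y$ are independent and symmetric
given $\xi$, so $P(X\ge\omega/2)\ge9/448$. In both cases $Q(\omega/2)\ge e^{-4}$.
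As $e^{-4}>1/56\ge\ve/28$, inequality \eqref{eq:repeat} shows that
$P(|X|\ge\omega L/16)\ge\ve/28$. Now \eqref{eq:tail} finishes the proof.
\end{proof}

\begin{example}\label{ex:rates}
Let $0<m\le\frac12$ and $L=\log(e/\ve)$. The constants implied by $\asymp$ depend
only on the exponent of decay.

a) The condition $\delta_k(A)\le e^{-k^\beta}$ for all $k$, where $0<\beta\le1$,
corresponds to $w(s)=\lceil(\log_+(1/s))^{1/\beta}\rceil$. The first term in the
maximum in \eqref{eq:Np} is of order $m^{-1/p}$. The supremum is at least of order
$L^{1/\beta-1}$ and at most of order $L^{1/\beta-1}+(\log(1/m))^{1/\beta}$. Hence
\[
N_p\asymp m^{-1/p}L+L^{1/\beta}.
\]
For $\|A\|\asymp1$ and this profile, \eqref{eq:cheb} is of order
$m^{-1/p}L\cdot(\log(1/(\ve m)))^{1/\beta}$.

b) The condition $\delta_k(A)\le(k+1)^{-\alpha}$, where $\alpha>0$, corresponds to
$w(s)=\lceil s^{-1/\alpha}\rceil-1$. The supremum is of the order of its value at
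$t=\ve$, and for $\alpha\ne p$ we get
\[
N_p\asymp m^{-1/p}L+(\ve m)^{-1/\alpha}.
\]
For $\alpha=p$ the first summand has an additional factor $(\log(1/m))^{1/p}$.
\end{example}

\section{A generalization}\label{sec:gen}
The error in Proposition \ref{prop:pos} is a relative one, so it survives integration
over resolvents. Consider a Stieltjes function
\[
g(x)=\int_{[0,\infty)}\frac{d\nu(s)}{x+s},
\]
where $\nu$ is a positive measure with $g(1)<\infty$. Examples are $x^{-\alpha}$ for
$0<\alpha\le1$.

\begin{proposition}
Let $A\in\BDO$ satisfy $({\rm H}_2)$ and $w_A\le w$ for a profile $w$. For
$0<\ve\le\frac12$ there are $N\le75N_2(w,m,\ve)$ and a self-adjoint $B\in\BO_N$ with
\[
(1-3\ve)\,g(A)\le B\le(1+3\ve)\,g(A).
\]
\end{proposition}
\begin{proof}
Take $k$, $\theta$ and $N$ from the proof of Theorem \ref{th:main}, and the splitting
of $A_k$ from the proof of Theorem \ref{th:BDO}. Since $\|A-A_k\|\le\ve m$, we have
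\[
(1+\ve)^{-1}(A+s)^{-1}\le(A_k+s)^{-1}\le(1-\ve)^{-1}(A+s)^{-1},\qquad s\ge0 .
\]
Passing from $A_k$ to $A_k+s$ changes only $D_0$. So \eqref{eq:Bpos} gives matrices
$B(s)\in\BO_N$, continuous in $s$, that approximate $(A_k+s)^{-1}$ with relative error
$\eta\le2e^{-N\theta}\le\ve/2$. (If $A_k\in\BO_0$, take $B(s)=(A_k+s)^{-1}$.) Thus
$B(s)$ lies between $(1-3\ve)(A+s)^{-1}$ and $(1+3\ve)(A+s)^{-1}$, and
$B=\int B(s)\,d\nu(s)$ is as required.
\end{proof}

\section{An application to statistics}\label{sec:stat}
In many data sets the variables have no natural order, and a covariance matrix is
assumed to be approximately sparse instead of approximately banded. One would like
its inverse to be approximately sparse as well; see the discussion in
\cite[Sections 4 and 6]{BL}. For the class used by Bickel and Levina \cite{BLev} to
study thresholding, we can build a metric from the matrix itself. Its balls may grow
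exponentially, so it matters that Theorem \ref{th:main} has no growth condition.

\begin{proposition}
Let $0<q<1$, and let $\Sigma=(\sigma_{ij})$ be a finite or infinite self-adjoint
matrix with $\Sigma\ge m>0$ and $\sum_j|\sigma_{ij}|^q\le M^q$ for all $i$. For
$0<\ve\le\frac12$ there is a positive definite $B$ with
$\|\Sigma^{-1}-B\|\le3\ve/m$ that has at most
\[
(e/\ve)^{C_q\sqrt{M/m}}
\]
non-zero entries in each row. The constant $C_q$ depends only on $q$.
\end{proposition}
\begin{proof}
Let $\Sigma_n$ retain the entries of modulus greater than $2^{-n}M$. It has at most
$2^n$ non-zero entries per row, and Schur's test gives
$\|\Sigma-\Sigma_n\|\le2^{-(1-q)n}M$. If $i\ne j$ and $\sigma_{ij}\ne0$, join $i$ and
$j$ by an edge whose length is the least $n\ge1$ with $|\sigma_{ij}|>2^{-n}M$. Let
$\rh$ be the path distance. Then $\Sigma_n\in\BO_n$, so
\[
w_\Sigma(s)\le w(s):=\Big\lceil\frac{\log_+(M/s)}{(1-q)\log2}\Big\rceil .
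\]
Here $\int_0^\infty w^2=O_q(M)$ and $w(tm)/\log(e/t)=O_q(\log(eM/m))$ for $t\le1$.
As $m\le M$, it follows that $N_2(w,m,\ve)=O_q(\sqrt{M/m}\,\log(e/\ve))$. Theorem
\ref{th:main} supplies $B\in\BO_N$ with $N\le75N_2(w,m,\ve)$.

There are $2^{n-1}$ ordered ways to write $n\ge1$ as a sum of edge lengths, and each
is realized by at most $2^n$ paths from a given vertex. So a ball of radius $N$ has
at most $\sum_{n\le N}4^n\le5^N$ points, and this bounds the number of non-zero
entries in a row of $B$.
\end{proof}

For fixed $q$ and $M/m$, the number of entries per row is thus polynomial in $1/\ve$
and independent of the dimension. The same count based on \eqref{eq:cheb} would have
an additional factor $\log(eM/(\ve m))$ in the exponent. We make no claim that the
exponent in this application is optimal.

\end{document}
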